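\documentclass[10pt,reqno]{article}

\usepackage{amsthm,amsmath,amssymb}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\wn}[1]{\|#1\|_{\mathcal W}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\numberwithin{equation}{section}

\title{The Limits of Pointwise Spectral Tests for\\ Multidimensional Linear Discrete Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much the individual matrices $P(z)=z_1A_1+\cdots+z_mA_m$ reveal about the stability of the system
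\[ x_\alpha=\sum_{k=1}^m A_kx_{\alpha-e_k},\qquad \alpha\in\N^m, \]
under bounded boundary data. Put $\kappa=\lfloor (m-1)/2\rfloor$. For every $m\geq3$ we construct two systems whose pencils are unitarily similar at every point of the unit torus and similar at every point of $\C^m$. One is neutrally stable, while the other amplifies boundary data by a factor of order $(\log N)^\kappa$ on the cube of side $N$. Both have stable faces, meaning that they become asymptotically stable when any one coefficient is replaced by zero. We then prove that the exponent is optimal. If a system has stable faces, and its pencil is uniformly power bounded on the torus and has the same characteristic polynomial as the pencil of a Lyapunov stable system, then its amplification is $O((\log N)^\kappa)$. Among systems with stable faces and unrestricted matrix size, the unitary similarity classes of the toral pencil therefore determine Lyapunov stability when $m=2$, and for no larger $m$.
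\end{abstract}

\medskip
\noindent\textbf{Keywords:} Fornasini--Marchesini models; Lyapunov stability; Matrix pencils; Wiener algebra; Logarithmic growth.

\section{Introduction}

The Fornasini--Marchesini model \cite{FM78} is a standard state-space description of processes that evolve in several discrete directions. Its homogeneous version in $m\geq2$ directions is
\begin{equation}\label{rec}
x_\alpha=\sum_{k=1}^m A_kx_{\alpha-e_k},\qquad \alpha\in\N^m,
\end{equation}
where $A_1,\ldots,A_m\in\mathcal M_n(\C)$. For bounded data on the coordinate faces, Bourget and McMillen \cite{BM} relate the stability of \eqref{rec} to the values of the pencil
\[ P(z)=z_1A_1+\cdots+z_mA_m \]
on the unit torus $\T^m$. They prove that asymptotic stability is equivalent to $\max_{\T^m}\rho(P)<1$. They also show that Lyapunov stability requires $\rho(P(z))\leq1$ and semisimple unimodular eigenvalues throughout the torus, and that these two conditions are not sufficient. They conclude that pointwise spectral information does not settle the critical case $\max_{\T^m}\rho(P)=1$. In later work they classify commuting families \cite{BMc} and pairs of $2\times2$ matrices \cite{BMw}, and they find unstable systems whose toral pencils are unitary \cite[Proposition~4.5]{BMw}.

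These counterexamples leave room for a finer pointwise test. In \cite[Example~2]{BM} the powers $P(z)^j$ are not bounded uniformly in $z$, and for the unitary pencils of \cite{BMw} the instability is visible in the phases of the eigenvalues. Both defects can be read off from the map that assigns to each $z\in\T^m$ the unitary similarity class of $P(z)$. This map records the eigenvalues and their dependence on $z$, the Jordan forms, the singular values, the numerical ranges, and the norms of all powers and resolvents. We determine how much growth it can fail to detect.

We measure growth by the amplification $\Gamma_P(N)$, the largest norm of a state in $\{1,\ldots,N\}^m$ produced by boundary data of norm at most one. We say that a system has \emph{stable faces} if it becomes asymptotically stable whenever one of the $A_k$ is replaced by zero. This condition depends only on the characteristic polynomial of the pencil. It excludes an elementary resonance along the boundary, which we describe in Example~\ref{ex:face}. Throughout,
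\[ \kappa=\Big\lfloor\frac{m-1}{2}\Big\rfloor . \]

\medskip
\noindent\textbf{Unitarily similar pencils with different growth.}
For each $m\geq3$, Theorem~\ref{lower} provides pencils $P_0,\ldots,P_\kappa$ with stable faces, of a common size depending on $m$, such that
\[ \Gamma_{P_k}(N)\asymp(\log N)^k,\qquad k=0,\ldots,\kappa. \]
These pencils are unitarily similar at every point of $\T^m$ and have the same Jordan form at every point of $\C^m$. No test based on those data can separate the stable system $P_0$ from the unstable systems $P_1,\ldots,P_\kappa$.

\medskip
\noindent\textbf{The sharp upper bound.}
Our main result, Theorem~\ref{upper}, shows that this is the worst possible failure. Suppose that $P$ has stable faces, is uniformly power bounded on $\T^m$, and has the same characteristic polynomial as the pencil of some Lyapunov stable system. Then
\[ \Gamma_P(N)=O\big((\log N)^{\kappa}\big). \]
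The exponent does not depend on the size of the matrices. Nothing is assumed about the multiplicities of the unimodular eigenvalues, their smoothness, or the set on which they occur.

\medskip
\noindent\textbf{Related work.}
The problem is closely connected with maximum-norm stability of difference schemes in $m-1$ space variables; see \cite{BTW}. In one space variable, stability was characterized by Thom\'ee \cite{Th65} for scalar schemes and by Serdyukova \cite{Se67} for systems. The case $m=2$ of our upper bound belongs to that setting, and our claim of novelty concerns $m\geq3$. Sufficient conditions for scalar schemes in several variables can be found in \cite{RS17}. We know of no earlier polylogarithmic bound under the hypotheses above.

Several ideas come from elsewhere. The transfer matrices of Section~3 are those used for $m=2$ in \cite[Theorem~3.1]{BMw}. The logarithm in our examples reflects the classical unboundedness of second-order Riesz transforms on $L^\infty$ \cite{dLM}. The principle that bounded powers in a Fourier algebra force linear structure goes back to Beurling and Helson \cite{BH53} and, for matrices, to Brenner \cite{Br68}. We obtain the version we need from Cohen's idempotent theorem \cite{Co60}. The multipliers in Section~6 involve several homogeneities at once, as do those studied in \cite{NRSW}.

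\medskip
\noindent\textbf{Organization.}
Section~2 fixes the terminology, and Section~3 compares the amplification with Wiener norms. The examples are constructed in Section~4. Section~5 describes the determinant of a stable system near the torus, and Section~6 derives the upper bound from that description. Section~7 lists two remaining questions.

\section{Definitions and notation}

We write $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$, and use the usual multi-index notation. Vectors carry the Euclidean norm and matrices the induced norm. The spectral radius is denoted by $\rho$. The constants implicit in $\lesssim$ and $\asymp$ may depend on the pencils under discussion, but not on the displayed variables. Estimates involving $\log N$ are meant for $N\geq2$.

A \emph{pencil} is a function $P(z)=\sum_{k=1}^m z_kA_k$ with $A_k\in\mathcal M_n(\C)$ and $m\geq 2$. We denote by $\mathcal S(P)$ the system \eqref{rec}, with data prescribed on the set $\mathcal H$ of points of $\N_0^m$ having exactly one zero coordinate. Its \emph{amplification} is
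\[ \Gamma_P(N)=\sup\Big\{\|x_\alpha\|:\ \alpha\in\{1,\ldots,N\}^m,\ \sup_{\beta\in\mathcal H}\|x_\beta\|\leq1\Big\}. \]
By linearity, the following notions agree with those of \cite{BM}.

\begin{defn}
The system $\mathcal S(P)$ is \emph{Lyapunov stable} if $\Gamma_P$ is bounded, and \emph{unstable} otherwise. A Lyapunov stable system is \emph{asymptotically stable} if $x_\alpha\to0$ as $\min_k\alpha_k\to\infty$ for all bounded data, and \emph{neutrally stable} otherwise.
\end{defn}

\begin{defn}
Let $P$ and $Q$ be pencils of the same size.
\begin{enumerate}
\item[(a)] $P$ and $Q$ are \emph{isospectral} if $P(z)$ and $Q(z)$ have the same characteristic polynomial for all $z\in\T^m$, and hence for all $z\in\C^m$.
\item[(b)] $P$ is \emph{uniformly power bounded} if $\sup\{\|P(z)^j\|:z\in\T^m,\ j\in\N\}<\infty$.
\item[(c)] $P$ has \emph{stable faces} if each pencil $P^{(i)}(z)=P(z)-z_iA_i$, $1\leq i\leq m$, has spectral radius less than one throughout $\T^m$.
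\end{enumerate}
\end{defn}

For a scalar or matrix function $F(z)=\sum_\beta F_\beta z^\beta$ on a torus, the \emph{Wiener norm} is $\wn F=\sum_\beta\|F_\beta\|$. It is submultiplicative and dominates the supremum norm. We write $e^{\ii\theta}=(e^{\ii\theta_1},\ldots,e^{\ii\theta_m})$ and identify functions on $\T^m$ with periodic functions of $\theta\in\R^m$.

The word sums $W_\beta$ are defined by $P(z)^j=\sum_{|\beta|=j}W_\beta z^\beta$. We put
\[ \Sigma_P(N)=\sum_{j=0}^N\wn{P^j}=\sum_{|\beta|\leq N}\|W_\beta\|. \]

Two results of \cite{BM} will be used. The first is the solution formula \cite[Proposition~3.1]{BM}
\begin{equation}\label{formula}
x_\alpha=\sum_{i=1}^m\sum_{\beta\in\mathcal R_i(\alpha)}W_\beta A_ix_{\alpha-\beta-e_i},
\end{equation}
where $\mathcal R_i(\alpha)$ consists of the $\beta\in\N_0^m$ with $\beta_i=\alpha_i-1$ and $\beta_k<\alpha_k$ for $k\neq i$. The second is \cite[Theorem~4.1]{BM}: asymptotic stability is equivalent to $\rho(P)<1$ on $\T^m$, and also to $\det(I-P)\neq0$ on the closed unit polydisk.

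\section{Preliminary results}

Formula \eqref{formula} involves the word sums on a single coordinate slice, whereas $\Sigma_P$ adds them over a solid region. The following lemma lets us pass from averages to single terms without losing a power of the logarithm.

\begin{lem}\label{average}
Let $T$ and $T'$ be $n\times n$ matrix functions on a torus with finite Wiener norm.
\begin{enumerate}
\item[(a)] If $\sum_{j=0}^N\wn{T^j}=O(N)$, then $\sup_j\wn{T^j}<\infty$.
\item[(b)] If $T$ and $T'$ have the same characteristic polynomial at every point and $\sup_j\wn{(T')^j}<\infty$, then
\[ \wn{T^N}\lesssim\frac1N\sum_{j=0}^{N-1}\wn{T^j}. \]
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $0\leq j\leq N$, submultiplicativity gives
\[ 2\wn{T^N}^{1/2}\leq\wn{T^j}+\wn{T^{N-j}}. \]
Now average over $j$.

(b) Let $X^n+\sum_{k=1}^nc_{k,j}X^{n-k}$ be the characteristic polynomial of $T^j$. It is also that of $(T')^j$, so the norms $\wn{c_{k,j}}$ are bounded. We may assume $N\geq n$. For $1\leq j\leq N/n$, the Cayley--Hamilton theorem gives
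\[ T^N=-\sum_{k=1}^nc_{k,j}T^{N-kj}. \]
Take norms and average over these $j$.
\end{proof}

\begin{Prop}\label{transfer}
Let $P$ be a pencil.
\begin{enumerate}
\item[(a)] We have $\Sigma_P(N)\leq1+mn^2N\,\Gamma_P(N)$. In particular, if $\mathcal S(P)$ is Lyapunov stable, then $\sup_j\wn{P^j}<\infty$ and $P$ is uniformly power bounded.
\item[(b)] Suppose that $P$ has stable faces and is isospectral to a pencil $Q$ with $\Sigma_Q(N)=O(N)$. If $\Sigma_P(N)\lesssim N(\log N)^k$ for some $k\geq0$, then $\Gamma_P(N)\lesssim(\log N)^k$.
\end{enumerate}
\end{Prop}

\begin{proof}
(a) Fix $i$, and let $\alpha$ have $1\leq\alpha_i\leq N$ and all other coordinates equal to $N$. The points $\alpha-\beta-e_i$ with $\beta\in\mathcal R_i(\alpha)$ are distinct points of the $i$th face. Place unimodular multiples of one coordinate vector at these points, and zero data elsewhere. The phases can be chosen so that a prescribed entry of the matrices $W_\beta A_i$ is summed in absolute value in \eqref{formula}. Adding over the $n^2$ entries gives
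\[ \sum_{\beta\in\mathcal R_i(\alpha)}\|W_\beta A_i\|\leq n^2\Gamma_P(N). \]
As $\alpha_i$ runs from $1$ to $N$, these sets cover $\{|\beta|<N\}$. The inequality now follows from $P^{j+1}=\sum_iz_iP^jA_i$. The last assertion follows from Lemma~\ref{average}(a).

(b) Fix $i$ and put $T_i=(I-P^{(i)})^{-1}A_i$. This function does not depend on $z_i$, and it is holomorphic near the closed polydisk by \cite[Theorem~4.1]{BM}. From
\begin{equation}\label{factor}
I-P=(I-P^{(i)})(I-z_iT_i)
\end{equation}
we get $(I-P)^{-1}A_i=\sum_{j\geq1}z_i^{j-1}T_i^j$ near the origin. The Taylor coefficients of $T_i^j$ are therefore the matrices $W_\beta A_i$ with $\beta_i=j-1$, and \eqref{formula} gives
\begin{equation}\label{GammaT}
\Gamma_P(N)\leq\sum_{i=1}^m\max_{1\leq j\leq N}\wn{T_i^j}.
\end{equation}

Choose $r>1$ such that $\tau=\wn{T_i(r\,\cdot)}$ is finite, and $K\in\N$ with $r^K\geq\tau$. The terms of degree greater than $Kj$ contribute at most $r^{-Kj}\tau^j\leq1$ to $\wn{T_i^j}$. Hence
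\begin{equation}\label{Tsum}
\sum_{j=0}^N\wn{T_i^j}\leq N+1+\|A_i\|\,\Sigma_P((K+1)N).
\end{equation}
By isospectrality $Q$ also has stable faces, so the same applies to its transfer matrix $T_i'$. Lemma~\ref{average}(a) then gives $\sup_j\wn{(T_i')^j}<\infty$. Taking determinants in \eqref{factor}, we see that $T_i$ and $T_i'$ have the same characteristic polynomial. Lemma~\ref{average}(b) and \eqref{Tsum} now yield $\wn{T_i^N}\lesssim(\log N)^k$, and \eqref{GammaT} completes the proof.
\end{proof}

\section{Unitarily similar pencils with different growth}

We first produce one logarithm with a $2\times2$ trigonometric polynomial in two variables. We then take tensor products and convert the result into a pencil by a linearization that respects unitary similarity.

For $\xi\in\R^2$ let
\[ v=\begin{bmatrix}\sin\xi_1\\ \sin\xi_2\end{bmatrix},\qquad \sigma=v^Tv,\qquad \lambda=1-\tfrac14\sigma^2, \]
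and define
\[ H=I-\tfrac14\sigma\,vv^T,\qquad H_0=\begin{bmatrix}\lambda&0\\0&1\end{bmatrix}. \]
We regard $H$ and $H_0$ as Laurent polynomials in $(e^{\ii\xi_1},e^{\ii\xi_2})$. On $\T^2$ both are real symmetric with eigenvalues $\lambda\in[0,1]$ and $1$, so they are unitarily similar. They are also similar at every point of $(\C\setminus\{0\})^2$. Indeed, both equal $I$ if $\sigma=0$, and otherwise $vv^T/\sigma$ is an idempotent of rank one.

\begin{lem}\label{symbol}
We have $\wn{H_0^j}\asymp1$ and $\wn{H^j}\asymp\log j$ for $j\geq2$.
\end{lem}

\begin{proof}
Both norms are at least one, so we may take $j$ large. For a smooth function $f$ on $\T^2$ and $R\geq1$, the Cauchy--Schwarz inequality with the weight $1+|\beta|^2/R^2$ on the Fourier coefficients gives
\begin{equation}\label{carlson}
\wn f\lesssim R\big(\|f\|_{L^2}+R^{-2}\|\Delta f\|_{L^2}\big).
\end{equation}
Let $r$ be the distance from $\xi$ to $\pi\mathbb Z^2$, so that $\sigma\asymp r^2$, and take $R=j^{1/4}$. Let $g$ be a fixed trigonometric polynomial vanishing to order at least $a\in\{0,4\}$ on $\pi\mathbb Z^2$. Since $|\nabla\lambda|\lesssim r^3$ and $|\Delta\lambda|\lesssim r^2$, the function $f=g\lambda^j$ satisfies
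\[ |f|+R^{-2}|\Delta f|\lesssim R^{-a}e^{-c(Rr)^4} \]
for some $c>0$. Thus $\wn f\lesssim R^{-a}$ by \eqref{carlson}. Taking $g=1$ bounds $\wn{H_0^j}$. Since $H^j-H^{j+1}=\frac14\lambda^j\sigma vv^T$, taking $a=4$ gives $\wn{H^j-H^{j+1}}\lesssim1/j$. Hence $\wn{H^j}\lesssim\log j$.

The off-diagonal entry of $H^j$ is $-h_j$, where
\[ h_j(\xi)=(1-\lambda^j)\frac{\sin\xi_1\sin\xi_2}{\sigma}. \]
This trigonometric polynomial is odd in each variable. We can therefore write $h_j=\sum_{k,l\geq1}b_{kl}\sin k\xi_1\sin l\xi_2$, and $\wn{h_j}=\sum|b_{kl}|$. On $[0,1]^2$ it is nonnegative. Since $|\int_0^1t^{-1}\sin kt\,dt|\leq2$ for all $k$, we obtain
\[ 4\wn{h_j}\geq\int_{[0,1]^2}\frac{h_j(\xi)}{\xi_1\xi_2}\,d\xi\gtrsim\int_{j^{-1/4}}^1\frac{dr}{r}=\tfrac14\log j. \qedhere \]
\end{proof}

The next lemma supplies the linearization. It routes each monomial along its own chain of states and uses only unitary coefficients, up to a common scalar.

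\begin{lem}\label{linearize}
Let $G_0,\ldots,G_\kappa$ be $q\times q$ matrix polynomials in $z\in\C^m$, all homogeneous of degree $L$ and divisible by $z_1\cdots z_m$. There are pencils $P_0,\ldots,P_\kappa$ of a common size, in block form, with the following properties.
\begin{enumerate}
\item[(a)] $G_k^j$ is a diagonal block of $P_k^{Lj}$. For $N\geq2L$, every nonzero block of $P_k^N$ has the form $SG_k^jS'$, where $N/L-2\leq j\leq N/L$ and $S,S'$ belong to a fixed finite set of matrix polynomials.
\item[(b)] If $z\in\C^m$ and $G_k(z)$ is similar to $G_0(z)$, then $P_k(z)$ is similar to $P_0(z)$.
\item[(c)] If $z\in\T^m$ and $G_k(z)$ is unitarily similar to $G_0(z)$, then $P_k(z)$ is unitarily similar to $P_0(z)$.
\end{enumerate}
\end{lem}

\begin{proof}
By the singular value decomposition, every matrix of norm at most $2$ is a sum of two unitary matrices. Listing each monomial twice, we may thus write
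\[ G_k(z)=c\sum_{r=1}^Jz^{\gamma_r}U_{k,r}, \]
where the $U_{k,r}$ are unitary, and $c>0$, $J$ and the exponents $\gamma_r\in\N^m$ do not depend on $k$. Factor $z^{\gamma_r}=\zeta_{r,1}\cdots\zeta_{r,L}$, each $\zeta_{r,l}$ being one of $z_1,\ldots,z_m$. Let $X_0=\C^q$ and $X_1=\cdots=X_{L-1}=(\C^q)^J$. Define $P_k(z)$ on $X_0\oplus\cdots\oplus X_{L-1}$ by
\begin{align*}
X_0\to X_1:&\quad u\mapsto(\zeta_{r,1}u)_r,\\
X_{l-1}\to X_l:&\quad (u_r)_r\mapsto(\zeta_{r,l}u_r)_r\qquad(1<l<L),\\
X_{L-1}\to X_0:&\quad (u_r)_r\mapsto c\sum_r\zeta_{r,L}U_{k,r}u_r.
\end{align*}
This is linear in $z$, and one turn around the cycle starting from $X_0$ gives $G_k$. This proves (a).

Suppose that some coordinate of $z$ vanishes. For each $r$ choose $l(r)$ with $\zeta_{r,l(r)}=0$. Let $Y$ act as $U_{0,r}^{-1}U_{k,r}$ on the $r$th component of $X_l$ for $l(r)\leq l<L$, and as the identity elsewhere. Then $YP_k(z)=P_0(z)Y$, which proves (b) at such points.

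Now suppose that no coordinate of $z$ vanishes. Rescale the $r$th component of $X_l$ by $\zeta_{r,1}\cdots\zeta_{r,l}$; this change of basis is unitary when $z\in\T^m$. The middle maps become identities, and the first and last become
\[ Eu=(u,\ldots,u),\qquad F_k(u_r)_r=c\sum_rz^{\gamma_r}U_{k,r}u_r. \]
Here $E$ is injective, $F_k$ is surjective, and $F_kE=G_k(z)$. Suppose that $G_k(z)=V^{-1}G_0(z)V$, and put $E'=EV$ and $F'=V^{-1}F_0$, so that $F'E'=F_kE$. It is enough to find an invertible $Y$ with
\begin{equation}\label{intertwine}
YE=E',\qquad F'Y=F_k,
\end{equation}
since $V\oplus Y\oplus\cdots\oplus Y$ then conjugates $P_k(z)$ to $P_0(z)$.

For (b), define $Y$ on $\ran E$ by $YEu=E'u$. It maps $\ran E\cap\ker F_k=E(\ker G_k(z))$ onto $\ran E'\cap\ker F'$. The two kernels have equal dimension, so $Y$ extends to an isomorphism from $\ran E+\ker F_k$ onto $\ran E'+\ker F'$ that maps $\ker F_k$ onto $\ker F'$. Finally, choose a basis of a complement of $\ran G_k(z)$ in $X_0$, and let $Y$ send an $F_k$-preimage of each basis vector to an $F'$-preimage of the same vector. The resulting map is invertible and satisfies \eqref{intertwine}.

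For (c), take $V$ unitary. Then
\[ E^*E=E'^*E'=JI,\qquad F_kF_k^*=F'F'^*=c^2JI,\qquad F_kE=F'E'. \]
The block rows $[E\ \ F_k^*]$ and $[E'\ \ F'^*]$ thus have the same Gram matrix. Hence a unitary $Y$ carries the first to the second, and it satisfies \eqref{intertwine}.
\end{proof}

\begin{theo}\label{lower}
Let $m\geq3$. There are pencils $P_0,\ldots,P_\kappa$ in $m$ variables, of a common size, such that:
\begin{enumerate}
\item[(a)] the matrices $P_0(z),\ldots,P_\kappa(z)$ are unitarily similar for every $z\in\T^m$ and similar for every $z\in\C^m$;
\item[(b)] each $P_k$ is uniformly power bounded, and $P_k(z)$ is nilpotent whenever $z_1\cdots z_m=0$, so that $P_k$ has stable faces;
\item[(c)] $\Gamma_{P_k}(N)\asymp(\log N)^k$ and $\Sigma_{P_k}(N)\asymp N(\log N)^k$.
\end{enumerate}
The system $\mathcal S(P_0)$ is neutrally stable, and $\mathcal S(P_1),\ldots,\mathcal S(P_\kappa)$ are unstable.
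\end{theo}

\begin{proof}
Since $2\kappa\leq m-1$, the pairs $w_l=(z_{2l-1}/z_m,z_{2l}/z_m)$, $1\leq l\leq\kappa$, consist of independent variables. Put
\[ G_k(z)=(z_1\cdots z_m)^{b}\,H(w_1)\otimes\cdots\otimes H(w_k)\otimes H_0(w_{k+1})\otimes\cdots\otimes H_0(w_\kappa). \]
For a large integer $b$ these are homogeneous polynomials of degree $mb$, divisible by $z_1\cdots z_m$. They are unitarily similar on $\T^m$ and similar on $\C^m$. Let $P_k$ be the pencils given by Lemma~\ref{linearize}. Then (a) holds. Part (b) follows from Lemma~\ref{linearize}(a), because $\|G_k\|\leq1$ on $\T^m$ and $G_k=0$ on the coordinate hyperplanes.

The Wiener norm is multiplicative on tensor products in independent variables. Lemma~\ref{symbol} therefore gives $\wn{G_k^j}\asymp(\log j)^k$, and Lemma~\ref{linearize}(a) gives $\Sigma_{P_k}(N)\asymp N(\log N)^k$. Proposition~\ref{transfer}, with $Q=P_0$ in part (b), now yields (c). Finally, $G_0$ has a unimodular eigenvalue on $\T^m$, and hence so does $P_0$. Thus $\mathcal S(P_0)$ is not asymptotically stable.
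\end{proof}

\section{The determinant of a stable system}

To prove that Theorem~\ref{lower} is optimal, we must extract from Lyapunov stability a property of the characteristic polynomial alone. We show that, near a point of the torus, its modulus is controlled by powers of finitely many linear forms.

For a finite-dimensional real vector space $X$, let $B(X)$ be the Fourier--Stieltjes algebra of $X$ viewed as a \emph{discrete} group \cite{Ru62}. Its elements are the Fourier transforms of complex measures on the compact dual group, normed by total variation. By weak-$*$ compactness, closed balls of $B(X)$ are closed under pointwise limits. The \emph{coset ring} is the Boolean algebra generated by the cosets of all subgroups of $X$. We use two classical theorems.
\begin{itemize}
\item (Cohen \cite{Co60}.) The indicator function of a set belongs to $B(X)$ if and only if the set belongs to the coset ring.
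\item (Gilbert \cite{Gi69}, Schreiber \cite{Sc70}.) The closure, in the usual topology, of a member of the coset ring is a finite union of translates of sets $G\setminus\Delta$, where $G$ is a closed subgroup of $X$ and $\Delta$ is a Boolean combination of cosets of relatively open subgroups of $G$.
\end{itemize}
The identity component of a closed subgroup of $X$ is a linear subspace of countable index, and it lies in every relatively open subgroup. Consequently, the closure of a member of the coset ring is a countable union of affine subspaces. For the standard facts about semialgebraic sets used below, see \cite{BCR}.

\begin{lem}\label{affine}
Let $\nu\in B(X)$ be integer valued and semialgebraic. Then $\nu$ has a unique representation as a finite sum $\sum_kc_k\mathbf 1_{Z_k}$, with distinct affine subspaces $Z_k$ and nonzero integers $c_k$. If all $Z_k$ are linear subspaces, then $\sum_k|c_k|=\|\nu\|_{B(X)}$.
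\end{lem}

\begin{proof}
The indicator function of a level set of $\nu$ is a polynomial in $\nu$, so every level set lies in the coset ring. We use induction on the dimension $r$ of $\{\nu\neq0\}$, the empty set being the trivial case.

The closure $Z$ of $\{\nu\neq0\}$ is semialgebraic of dimension $r$ and is a countable union of affine subspaces. Those of dimension $r$ are irreducible components of the Zariski closure of $Z$, so there are finitely many, say $Z_1,\ldots,Z_l$. The remainder of $Z$ is semialgebraic and is covered by countably many subspaces of smaller dimension, so it has dimension less than $r$.

For each $k$, some set $Z_k\cap\{\nu=c_k\}$ has interior points in $Z_k$. Its closure is a countable union of affine subspaces, and so equals $Z_k$ by Baire's theorem. A dense semialgebraic subset of $Z_k$ has a complement of dimension less than $r$. Hence $\nu-\sum_{k\leq l}c_k\mathbf 1_{Z_k}$ vanishes outside a set of dimension less than $r$, and the induction hypothesis applies to it.

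Among finitely many distinct affine subspaces, one of largest dimension contains a point lying in none of the others. Their indicator functions are therefore linearly independent, which gives uniqueness.

If $Z_k$ is linear, then $\mathbf 1_{Z_k}$ is the Fourier transform of the Haar probability measure of its annihilator. This annihilator is connected, because $X/Z_k$ is torsion free. Haar measures of distinct compact connected subgroups are mutually singular, and the norm identity follows.
\end{proof}

\begin{Prop}\label{structure}
Let $Q$ be a pencil with $M=\sup_{j\geq0}\wn{Q^j}<\infty$, and put
\[ p(s,\theta)=\det\big((1+s)I-Q(e^{\ii\theta})\big). \]
There are finitely many integers $c_k$, and finite sets $\mathcal E_k$ of pairs $(\ell,a)$ consisting of a nonzero linear form on $\R^m$ and a positive rational number, such that
\begin{equation}\label{gauge}
|p(s,\theta)|\asymp\prod_k\max\Big(s,\ \max_{(\ell,a)\in\mathcal E_k}|\ell(\theta)|^a\Big)^{c_k}
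\end{equation}
for all sufficiently small $s>0$ and $|\theta|$. A maximum over the empty set is understood to be zero.
\end{Prop}

\begin{proof}
\textit{Step 1: a counting function.}
By an \emph{arc} we mean a convergent Puiseux series $\gamma(t)=\sum_{q>0}\gamma_qt^q$ with $\gamma_q\in\R^m$, considered for small $t>0$. We write $\ord$ for the order of vanishing at $t=0$. The eigenvalues $\mu_1(t),\ldots,\mu_n(t)$ of $I-Q(e^{\ii\gamma(t)})$ are convergent Puiseux series. Define
\[ \nu(\gamma)=\#\{j:\ord\mu_j>1\}. \]
Let $\sum_{j=0}^nb_j(t)X^j$ be the characteristic polynomial of $I-Q(e^{\ii\gamma(t)})$. Its Newton polygon shows that
\begin{equation}\label{newton}
\nu(\gamma)\text{ is the least $j$ that minimizes }j+\ord b_j.
\end{equation}
Since $b_n=1$, the number $\nu(\gamma)$ depends only on the coefficients $\gamma_q$ with $q\leq n$.

Let $\mathcal G_L$ be the finite-dimensional space of arcs with exponents in $L^{-1}\N\cap(0,n]$. Each coefficient of each $b_j$ is a polynomial function on $\mathcal G_L$, so $\nu$ is semialgebraic on $\mathcal G_L$ by \eqref{newton}.

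The Neumann series shows that the function
\[ \varphi_s(\theta)=\operatorname{tr}\,s\big((1+s)I-Q(e^{\ii\theta})\big)^{-1} \]
satisfies $\wn{\varphi_s}\leq nM$. For fixed $s,t>0$, the function $\gamma\mapsto\varphi_s(\gamma(t))$ is thus an absolutely convergent sum of characters of $\mathcal G_L$, of norm at most $nM$. For irrational $a>1$,
\[ \varphi_{t^a}(\gamma(t))=\sum_{j=1}^n\frac{t^a}{t^a+\mu_j(t)}\longrightarrow\#\{j:\ord\mu_j>a\}\qquad(t\to0). \]
Letting $a$ decrease to $1$, we obtain $\|\nu\|_{B(\mathcal G_L)}\leq nM$ for every $L$.

\medskip
\noindent\textit{Step 2: reparametrization.}
Write $\nu=\sum_kc_k\mathbf 1_{Z_k}$ on $\mathcal G_L$, as in Lemma~\ref{affine}. Consider the substitutions
\[ t\mapsto ct\quad(c>0),\qquad t\mapsto t+ct^{1+b}\quad(c\in\R,\ b\in L^{-1}\N), \]
followed by deletion of the terms with exponent greater than $n$. These are invertible linear maps of $\mathcal G_L$ that preserve $\nu$. By uniqueness they permute the $Z_k$. Each family depends continuously on $c$ and contains the identity, so each $Z_k$ is invariant.

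Letting $c\to0$ in the first family shows that $Z_k$ contains $0$. That family has the eigenspaces $\R^mt^q$, so
\[ Z_k=\bigoplus_qV_{k,q}t^q \]
for some linear subspaces $V_{k,q}\subset\R^m$. The second family sends $vt^q$ to $vt^q+cq\,vt^{q+b}+\cdots$, so $V_{k,q}$ increases with $q$. By Lemma~\ref{affine}, there are at most $nM$ subspaces $Z_k$.

Now let $L$ run through $1!,2!,3!,\ldots$. The representation on a smaller space is obtained from that on a larger one by intersecting the subspaces with the smaller space and collecting equal terms. The number of terms is therefore nondecreasing. Since it is bounded, it is eventually constant, and from then on no terms are merged. Taking unions, we get a single representation $\nu=\sum_kc_k\mathbf 1_{Z_k}$ on $\bigcup_L\mathcal G_L$, with spaces $V_{k,q}$ defined for all rational $q\in(0,n]$ and increasing in $q$.

For each $k$, choose a basis of linear forms such that the annihilator of every $V_{k,q}$ is spanned by part of the basis. The condition that the truncation of an arc $\gamma$ belongs to $Z_k$ then becomes a finite list of conditions
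\begin{equation}\label{threshold}
\ord\ell(\gamma)>w\qquad\text{or}\qquad\ord\ell(\gamma)\geq w,
\end{equation}
with at most one condition for each basis form $\ell$, and with real thresholds $w\in(0,n]$.

\medskip
\noindent\textit{Step 3: the thresholds are rational.}
Suppose that a threshold $w$ is irrational. Then there is a vector $v$, taken from a dual basis, for which the set
\[ K=\{k:\ v\in V_{k,q}\text{ exactly when }q>w\} \]
is nonempty. By linear independence we can fix $L$ and $\gamma\in\mathcal G_L$ with $\sum_{k\in K}c_k\mathbf 1_{Z_k}(\gamma)\neq0$. For all rational $q_-<w<q_+$ close enough to $w$,
\[ \nu(\gamma+vt^{q_+})-\nu(\gamma+vt^{q_-})=\sum_{k\in K}c_k\mathbf 1_{Z_k}(\gamma)\neq0. \]

On the other hand, along $\gamma+vt^q$ each $b_j$ is a power series in $t^{1/L}$ and $t^q$ whose coefficients do not depend on $q$. If this series is nonzero, then exactly one of its monomials has least order at $q=w$, because $w$ is irrational. The same monomial has least order for all $q$ near $w$. Thus, near $w$, each $j+\ord b_j$ is either infinite or an affine function of $q$ with rational coefficients. Two such affine functions either coincide or differ at $w$. By \eqref{newton}, $\nu(\gamma+vt^q)$ is constant for rational $q$ near $w$, a contradiction.

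\medskip
\noindent\textit{Step 4: from arcs to a neighborhood.}
Let $\mathcal E_k$ consist of the pairs $(\ell,1/w)$ from \eqref{threshold}, and put $\varrho_k=\max_{(\ell,a)\in\mathcal E_k}|\ell|^a$. Given an arc $\gamma$, apply the representation of $\nu$ to $\gamma(t^{1/\tau})$. For all but finitely many rational $\tau>0$ this gives
\[ \#\{j:\ord\mu_j>\tau\}=\sum_{k:\ \ord\varrho_k(\gamma)>\tau}c_k. \]
Both sides are step functions of $\tau$. Integrating over $(0,b)$, we find that for every $b>0$,
\[ \sum_j\min(b,\ord\mu_j)=\sum_kc_k\min(b,\ord\varrho_k(\gamma)). \]
Since $\rho(Q)\leq1$ on $\T^m$, we have $\operatorname{Re}\mu_j\geq0$, and so $|s+\mu_j|\asymp\max(s,|\mu_j|)$ for $s>0$. Take $b=\ord s(t)$. It follows that the two sides of \eqref{gauge} have the same order along every real-analytic curve $(s(t),\gamma(t))$ that starts at the origin and has $s(t)>0$ for $t>0$.

If \eqref{gauge} failed in every neighborhood of the origin, one of the two quotients of its sides, say $R$, would take arbitrarily small values near the origin. The origin would then lie in the closure of
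\[ \{(s,\theta,u):\ s>0,\ R(s,\theta)<u\}. \]
This set is semianalytic, because the exponents are rational. The curve selection lemma \cite{Lo65} states that every point in the closure of a semianalytic set is the starting point of a real-analytic curve that lies in the set for small $t>0$. Along such a curve $R\to0$, contradicting the equality of orders.
\end{proof}

\section{The sharp upper bound}

We now estimate the resolvent of a uniformly power bounded pencil whose determinant satisfies \eqref{gauge}. In suitable coordinates, the resolvent varies appreciably with one coordinate only where that coordinate is comparable to a power of another coordinate, to a power of $s$, or to $1$. A contribution to the Wiener norm requires variation in all coordinates at once. Each logarithm therefore uses at least two coordinates, and this accounts for the exponent $\kappa$.

Three elementary lemmas are needed. The first extends bounds from real intervals to complex disks.

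\begin{lem}\label{bernstein}
Let $\Xi\subset\R$ be finite. There is a constant $C$ such that every linear combination $g$ of the functions $e^{\ii\xi t}$, $\xi\in\Xi$, satisfies
\[ \sup_{\zeta\in\C,\ |\zeta-y|\leq7r}|g(\zeta)|\leq C\sup_{t\in\R,\ |t-y|\leq r}|g(t)|\qquad(y\in\R,\ 0<r\leq1). \]
\end{lem}

\begin{proof}
The function $G(t)=g(y+rt)$ solves $\prod_{\xi\in\Xi}(d/dt-\ii r\xi)G=0$. For each $r\in[0,1]$, the suprema of the modulus of a solution over $[-1,1]$ and over the disk of radius $7$ are norms on its vector of initial values. They depend continuously on that vector and on $r$, so they are uniformly equivalent by compactness.
\end{proof}

For $h\in C_c^\infty(\R^m)$ put $\|h\|_A=\|\widehat h\|_{L^1}$. This norm is invariant under linear changes of variables. For $\epsilon\in\{+,-\}^m$, let $h_\epsilon$ be the component of $h$ that is even in $y_i$ when $\epsilon_i=+$ and odd in $y_i$ when $\epsilon_i=-$. Set
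\[ \mathcal D_i^+=y_i^2\partial_i^2,\qquad\mathcal D_i^-=(y_i\partial_i)^2-1,\qquad\mathcal D^\epsilon=\mathcal D_1^{\epsilon_1}\cdots\mathcal D_m^{\epsilon_m}. \]
The even case of the next lemma is the representation behind P\'olya's criterion for characteristic functions.

\begin{lem}\label{polya}
For $h\in C_c^\infty(\R^m)$,
\[ \|h\|_A\lesssim\sum_\epsilon\int_{(0,\infty)^m}|\mathcal D^\epsilon h_\epsilon(y)|\,\frac{dy}{y_1\cdots y_m}. \]
\end{lem}

\begin{proof}
Let
\[ K^+(y)=\max(1-|y|,0),\qquad K^-(y)=-\tfrac12\operatorname{sgn}(y)\min(|y|,|y|^{-1}). \]
Both functions belong to the Sobolev space $H^1(\R)$, so their Fourier transforms are integrable. In one variable,
\[ h_\pm(y)=\int_0^\infty K^\pm(y/t)\,\mathcal D^\pm h_\pm(t)\,\frac{dt}{t}. \]
For the even part this is integration by parts. For the odd part it follows by substituting $t=e^u$, since $-\frac12e^{-|u|}$ is the Green function of $d^2/du^2-1$. Apply the identity in each variable and use the dilation invariance of $\|\cdot\|_A$.
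\end{proof}

Let $\mathcal T$ be a finite set of positive numbers. For $u_0\geq1$ and $u=(u_1,\ldots,u_m)\in[0,\infty)^m$, define
\begin{align*}
D_i(u)&=\min\big\{|u_i-\tau u_j|:\ 0\leq j\leq m,\ j\neq i,\ \tau\in\mathcal T\cup\{0\}\big\},\qquad1\leq i\leq m,\\
D(u)&=\max\Big\{D_1(u),\ldots,D_m(u),\ \big|u_0-\max_{1\leq i\leq m}u_i\big|\Big\}.
\end{align*}

\begin{lem}\label{volume}
For every $c>0$ we have $\int_{[0,\infty)^m}e^{-cD(u)}\,du\lesssim u_0^{\kappa}$.
\end{lem}

\begin{proof}
It suffices to show that $\{D\leq t\}$ has volume $O(u_0^\kappa t^m)$ for $t\geq1$. Let $D(u)\leq t$. Then all coordinates lie in $[0,u_0+t]$, and some index $i_*\geq1$ satisfies $|u_{i_*}-u_0|\leq t$. For each $i\geq1$ choose a pair $(j,\tau)$ attaining $D_i(u)$. Form a graph on $\{0,\ldots,m\}$ by joining $i$ to $j$ if $\tau>0$, joining $i$ to $0$ if $\tau=0$, and joining $i_*$ to $0$.

This graph has no isolated vertex, so it has at most $\lfloor(m+1)/2\rfloor=\kappa+1$ components. Let $k\leq\kappa$ be the number of components that do not contain $0$. Fix the choices above, for which there are finitely many possibilities. Once one coordinate is specified in each of these $k$ components, every other coordinate is confined to an interval of length $O(t)$. The corresponding volume is $O((u_0+t)^kt^{m-k})=O(u_0^\kappa t^m)$.
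\end{proof}

We can now prove the resolvent estimate. The scalar lemmas above will be applied to matrices entry by entry.

\begin{Prop}\label{resolvent}
Let $P$ be uniformly power bounded and isospectral to a pencil $Q$ with $\sup_j\wn{Q^j}<\infty$. Put
\[ f_s(\theta)=s\big((1+s)I-P(e^{\ii\theta})\big)^{-1}. \]
Then $\wn{f_s^2}\lesssim(\log(1/s))^\kappa$ for all sufficiently small $s>0$.
\end{Prop}

\begin{proof}
Uniform power boundedness gives $\|f_s(\theta)\|\lesssim1$. By Cramer's rule and isospectrality, $f_s=g/p$, where $p$ is the determinant in Proposition~\ref{structure}. Both $g$ and $p$ are trigonometric polynomials in $\theta$ whose frequencies lie in a finite set independent of $s$, and
\begin{equation}\label{gp}
\|g\|\lesssim|p|\qquad\text{on }\R^m.
\end{equation}

The hypotheses are invariant under translation of $\theta$. By compactness and a partition of unity, it is therefore enough to estimate $\phi f_s^2$ for a fixed smooth function $\phi$ supported in a sufficiently small neighborhood of $0$. For functions $h$ with such support we have $\wn h\lesssim\|h\|_A$. Indeed, $h=\phi_1h$ for a fixed cutoff $\phi_1$, and we may sum the convolution $|\widehat{\phi_1}|*|\widehat h|$ over $\mathbb Z^m$. So it remains to bound $\|\phi f_s^2\|_A$.

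\medskip
\noindent\textit{Step 1: adapted coordinates.}
Let $\mathcal L$ consist of the coordinate forms and all forms occurring in \eqref{gauge}. Write $\br t=(t^2+s^2)^{1/2}$. Jacobi's formula gives $|\nabla_\theta p|\lesssim|p|/s$, so $|p|$ changes by a bounded factor when $\theta$ moves a distance $O(s)$. Finitely many slabs of width $O(s)$ cannot cover a ball of radius $Cs$ if $C$ is large. We can thus move $\theta$ by $O(s)$ to a point $\theta'$ with $|\ell(\theta')|\geq s$ for all $\ell\in\mathcal L$. Then $|\ell(\theta')|\asymp\br{\ell(\theta)}$, and \eqref{gauge} becomes
\begin{equation}\label{gauge2}
|p|\asymp\prod_k\max\Big(s,\ \max_{(\ell,a)\in\mathcal E_k}\br\ell^a\Big)^{c_k}.
\end{equation}

Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. For each basis $\mathcal B\subset\mathcal L$ of the dual of $\R^m$, put
\[ \psi_{\mathcal B}=\prod\chi\big(\br{\ell'}/\br\ell\big), \]
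the product being over the pairs $(\ell',\ell)\in\mathcal B\times\mathcal L$ such that $\ell'$ occurs in the expansion of $\ell$ in the basis $\mathcal B$. At a given point, choose $\mathcal B$ to minimize $\prod_{\ell'\in\mathcal B}\br{\ell'}$. For each such pair, replacing $\ell'$ by $\ell$ gives a basis again, so $\br{\ell'}\leq\br\ell$. Thus $\psi_{\mathcal B}=1$ at that point. After ordering the bases, the functions
\[ \omega_{\mathcal B}=\psi_{\mathcal B}\prod_{\mathcal B'<\mathcal B}(1-\psi_{\mathcal B'}) \]
therefore sum to $1$.

Fix $\mathcal B$, use its elements as coordinates $y_1,\ldots,y_m$, and set
\[ h=\phi\,\omega_{\mathcal B}f_s^2,\qquad\Omega=\operatorname{supp}(\phi\,\psi_{\mathcal B}). \]
We must show that $\|h\|_A\lesssim(\log(1/s))^\kappa$. Choose $\eta<1/4$ so that \eqref{gauge2} holds when $s$ and all $|y_i|$ are at most $\eta$. We may assume that $s\leq\eta^2$ and that all $|y_i|\leq\eta^2$ on the support of $\phi$. On $\Omega$ we have
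\begin{equation}\label{sector}
\br\ell\asymp\max\{\br{y_i}:\ y_i\text{ occurs in }\ell\}\qquad(\ell\in\mathcal L).
\end{equation}

\medskip
\noindent\textit{Step 2: derivative bounds.}
Let $y\in\Omega$. By \eqref{sector}, for a small fixed $\delta>0$ every $\br\ell$ varies by a bounded factor on the box
\[ \{y':\ |y_i'-y_i|\leq\delta\br{y_i}\text{ for all }i\}. \]
By \eqref{gauge2} and \eqref{gp}, both $p$ and $g$ are $O(|p(y)|)$ on this box. Apply Lemma~\ref{bernstein} in each variable, then Cauchy's estimates and the quotient rule. This gives $\|\partial^\alpha f_s\|\lesssim_\alpha\prod_i\br{y_i}^{-\alpha_i}$ on $\Omega$.

By \eqref{sector}, the derivatives of positive order of $\log\br\ell$ obey the same bounds on $\Omega$. The function $t\mapsto\chi(e^t)$ has bounded derivatives. Hence
\begin{equation}\label{S1}
\|\partial^\alpha h\|\lesssim_\alpha\prod_i\br{y_i}^{-\alpha_i}\qquad\text{on }\R^m.
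\end{equation}

Let $\partial=\sum_k\partial/\partial\theta_k$. By homogeneity $\partial P=\ii P$, and so
\[ s\,\partial f_s=\ii\big((1+s)f_s^2-sf_s\big). \]
Together with the bound on the first derivatives of $f_s$, this gives
\begin{equation}\label{S2}
\|h\|\lesssim\frac{s}{\min_i\br{y_i}}.
\end{equation}

\medskip
\noindent\textit{Step 3: variation in one coordinate.}
Let $\mathcal T$ be the set of quotients of two numbers taken from $1$ and the exponents $a$ in \eqref{gauge2}. For $y\in[-1,1]^m$ with nonzero coordinates, put
\[ u_0=\log(1/s),\qquad u_i=\log(1/|y_i|). \]
Let $y'\in[-1,1]^m$ be obtained from $y$ by multiplying $y_i$ by a real number, of either sign, with modulus in $[1/e,e]$. We claim that, for some fixed $c>0$,
\begin{equation}\label{S3}
\|h(y')-h(y)\|\lesssim\min\big(e^{-cD_i(u)},\ e^{u_0-u_i}\big).
\end{equation}

The second bound follows from $\|\partial_ih\|\lesssim1/s$. It implies the first if $|y_i|\leq s$, because then $D_i(u)\leq u_i-u_0$. The first bound is also clear if $D_i(u)$ is bounded or if neither point lies in $\Omega$. Moreover, $D_i$ changes by at most $1$ when $y$ and $y'$ are interchanged. We may thus assume that $y\in\Omega$, that $r=|y_i|>s$, and that $\Lambda=e^{D_i(u)/2}$ is large.

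Keep the other coordinates fixed and let the $i$th coordinate, now called $\zeta$, range over
\[ \mathcal J=\{\zeta\in\R:\ r/\Lambda\leq|\zeta|\leq r\Lambda\}. \]
Since $D_i(u)\leq u_i$, we have $r\Lambda\leq\sqrt r\leq\eta$, so \eqref{gauge2} holds throughout $\mathcal J$. Let $\mathcal Y=\{s\}\cup\{|y_j|:j\neq i\}$. By the definition of $D_i$, for each $w\in\mathcal Y$ and $\tau\in\mathcal T$,
\begin{equation}\label{separated}
|\zeta|/w^\tau\geq\Lambda\ \text{ on all of }\mathcal J,\qquad\text{or}\qquad|\zeta|/w^\tau\leq\Lambda^{-1}\ \text{ on all of }\mathcal J.
\end{equation}
In particular $|\zeta|\geq\Lambda s$. The forms $\ell\in\mathcal L$ now fall into two classes.
\begin{enumerate}
\item[(i)] If $y_i$ occurs in $\ell$ and has the largest modulus among the coordinates that occur, then $\br\ell=C_\ell|\zeta|(1+O(\Lambda^{-1}))$ on $\mathcal J$, with a fixed $C_\ell>0$.
\item[(ii)] Otherwise, \eqref{sector} and \eqref{separated} give $\br\ell=\br{\ell(y)}(1+O(\Lambda^{-1}))$ on $\mathcal J$, and $\br{\ell(y)}\asymp w$ for some $w\in\mathcal Y$.
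\end{enumerate}
If $\ell$ and $\ell'$ lie in the same class, then $\chi(\br{\ell'}/\br\ell)$ varies by $O(\Lambda^{-1})$ on $\mathcal J$. If they lie in different classes, it is constant on $\mathcal J$ by \eqref{separated}. Thus $\omega_{\mathcal B}$ varies by $O(\Lambda^{-1})$. Also $|\phi(y')-\phi(y)|\lesssim r\leq\Lambda^{-2}$.

It remains to treat $f_s$. Each quantity inside the maxima in \eqref{gauge2} is comparable on $\mathcal J$ to a power of $|\zeta|$ or to a power of an element of $\mathcal Y$. By \eqref{separated} and $|\zeta|<1$, the same one of these powers is largest throughout $\mathcal J$. Hence
\begin{equation}\label{monomial}
|p|\asymp K|\zeta|^b\qquad\text{on }\mathcal J,
\end{equation}
where $K>0$ does not depend on $\zeta$ and $b$ belongs to a fixed finite set.

Expand $p=\sum_{l\geq0}p_l\zeta^l$ and $g=\sum_{l\geq0}g_l\zeta^l$. Apply Lemma~\ref{bernstein} to the interval $[\varrho/2,\varrho]$, and use \eqref{gp}, \eqref{monomial} and Cauchy's estimates. Uniformly in $l$, we get
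\[ (|p_l|+\|g_l\|)\varrho^l\lesssim K\varrho^b\qquad(2r/\Lambda\leq\varrho\leq r\Lambda). \]
Take $\varrho=r\Lambda$ when $l>b$, and $\varrho=2r/\Lambda$ when $l\leq b$. For $r/e\leq|\zeta|\leq er$ this gives
\[ (|p_l|+\|g_l\|)|\zeta|^l\lesssim K|\zeta|^b(2e/\Lambda)^{|l-b|}. \]
The terms with $l\neq b$ therefore sum to $O(K|\zeta|^b\Lambda^{-c'})$ for a fixed $c'>0$. Since $\Lambda$ is large, \eqref{monomial} forces $b\in\N_0$ and $|p_b|\asymp K$. Consequently,
\[ f_s=g_b/p_b+O(\Lambda^{-c'})\qquad(r/e\leq|\zeta|\leq er), \]
with the same constant term for both signs of $\zeta$. This proves \eqref{S3}.

\medskip
\noindent\textit{Step 4: integration.}
Fix $\epsilon$ and regard $h_\epsilon$, on the positive orthant, as a function of $u$. It is supported in $[0,\infty)^m$, and by \eqref{S1} its derivatives of each order are bounded. In these variables
\[ \mathcal D_i^+=\partial_{u_i}^2+\partial_{u_i},\qquad\mathcal D_i^-=\partial_{u_i}^2-1,\qquad\frac{dy}{y_1\cdots y_m}=du. \]
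Let $\delta_i$ be the right side of \eqref{S3} at a point $u\in[0,\infty)^m$. That expression varies by a bounded factor on the cube $u+[0,1]^m$. If $\epsilon_i=-$, then $h_\epsilon=O(\delta_i)$ on this cube by \eqref{S3}. If $\epsilon_i=+$, the same holds after we subtract from $h_\epsilon$ its value with the $i$th variable frozen at $u_i$. The subtracted function is annihilated by $\mathcal D_i^+$. In both cases, the interpolation inequality
\[ \|F\|_{C^{2m}}\lesssim\|F\|_{C^0}^{1/2}\|F\|_{C^{4m}}^{1/2} \]
on the unit cube yields $\|\mathcal D^\epsilon h_\epsilon(u)\|\lesssim\delta_i^{1/2}$. In the same way, \eqref{S2} yields
\[ \|\mathcal D^\epsilon h_\epsilon(u)\|\lesssim\exp\Big(\tfrac12\big(\max_{1\leq i\leq m}u_i-u_0\big)\Big). \]
Taking the best of these $m+1$ bounds, we obtain $\|\mathcal D^\epsilon h_\epsilon(u)\|\lesssim e^{-c''D(u)}$ for a fixed $c''>0$. Lemmas~\ref{polya} and~\ref{volume} now give $\|h\|_A\lesssim u_0^\kappa$.
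\end{proof}

\begin{theo}\label{upper}
Let $m\geq2$. Suppose that $P$ is uniformly power bounded and is isospectral to a pencil $Q$ for which $\mathcal S(Q)$ is Lyapunov stable. Then:
\begin{enumerate}
\item[(a)] $\wn{P^N}=\sum_{|\beta|=N}\|W_\beta\|\lesssim(\log N)^\kappa$;
\item[(b)] if $P$ has stable faces, then $\Gamma_P(N)\lesssim(\log N)^\kappa$.
\end{enumerate}
For no $m$ can either bound be replaced by $o((\log N)^\kappa)$, even if $P(z)$ and $Q(z)$ are assumed to be unitarily similar for every $z\in\T^m$.
\end{theo}

\begin{proof}
Proposition~\ref{transfer}(a) gives $\sup_j\wn{Q^j}<\infty$, so Proposition~\ref{resolvent} applies. Different powers of $P$ have no monomial in common, and therefore
\[ \wn{f_s^2}=s^2\sum_{j\geq0}(j+1)(1+s)^{-j-2}\wn{P^j}. \]
With $s=1/N$ and $N$ large, this gives
\[ \sum_{N/2\leq j\leq N}\wn{P^j}\lesssim N(\log N)^\kappa. \]
Summing over dyadic ranges, we get $\Sigma_P(N)\lesssim N(\log N)^\kappa$. Part (a) follows from Lemma~\ref{average}(b), and part (b) from Proposition~\ref{transfer}(b).

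For sharpness, take $P=P_\kappa$ and $Q=P_0$ from Theorem~\ref{lower} if $m\geq3$. If $m=2$, take the scalar pencil $P=Q=(z_1+z_2)/2$.
\end{proof}

The first consequence identifies the number of directions in which a pointwise test can succeed.

\begin{cor}
Let $P$ have stable faces, and let $P(z)$ be unitarily similar to $Q(z)$ for every $z\in\T^m$, where $\mathcal S(Q)$ is Lyapunov stable. Then $\Gamma_P(N)\lesssim(\log N)^\kappa$. These assumptions imply that $\mathcal S(P)$ is Lyapunov stable when $m=2$, and they do not imply it for any $m\geq3$.
\end{cor}

\begin{proof}
The pencil $Q$ is uniformly power bounded by Proposition~\ref{transfer}(a), and hence so is $P$. Apply Theorems~\ref{upper} and~\ref{lower}.
\end{proof}

The argument also applies to difference schemes. For a scheme with matrix symbol $T$, the norm of $N$ steps on $\ell^2$ is $\sup\|T^N\|$, and the norm on $\ell^\infty$ is comparable to $\wn{T^N}$.

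\begin{cor}
Let $T$ and $T'$ be square matrix trigonometric polynomials on $\T^d$ with the same characteristic polynomial. If $\sup_{w,j}\|T(w)^j\|<\infty$ and $\sup_j\wn{(T')^j}<\infty$, then
\[ \wn{T^N}\lesssim(\log N)^{\lfloor d/2\rfloor}. \]
This rate is attained for every $d\geq1$.
\end{cor}

\begin{proof}
The proofs of Propositions~\ref{structure} and~\ref{resolvent}, and the deduction of Theorem~\ref{upper}(a) from them, use linearity of $P$ and $Q$ only through the fact that they are Laurent polynomials homogeneous of degree one. Apply them with $m=d+1$ to $P(z)=z_mT(z_1/z_m,\ldots,z_d/z_m)$ and to the function $Q$ formed in the same way from $T'$. By Lemma~\ref{symbol}, the rate is attained when $T$ and $T'$ are tensor products of $\lfloor d/2\rfloor$ copies of $H$ and of $H_0$, respectively, in independent variables. An empty product is $1$.
\end{proof}

We end with two examples showing that neither hypothesis on $P$ alone can be removed from Theorem~\ref{upper}(b).

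\begin{ex}\label{ex:face}
Let $m=2$ and
\[ P(z)=\begin{bmatrix}z_1&z_2\\0&0\end{bmatrix},\qquad Q(z)=\begin{bmatrix}z_1&0\\z_2&0\end{bmatrix}. \]
Every $2\times2$ matrix is unitarily similar to its transpose, so $P(z)$ and $Q(z)$ are unitarily similar. Each component of a solution of $\mathcal S(Q)$ is a copy of a component of a boundary value, so $\mathcal S(Q)$ is Lyapunov stable. For $\mathcal S(P)$, the data $x_{j,0}=(0,1)^T$ and $x_{0,j}=0$ give $x_{N,1}=(N,0)^T$. Here $\rho(A_1)=1$, so the faces are not stable.
\end{ex}

\begin{ex}
The pencil
\[ P(z)=\frac{z_1+z_2}{2}\,I+(z_1-z_2)\begin{bmatrix}0&1\\0&0\end{bmatrix} \]
of \cite[Example~2]{BM} has stable faces and is isospectral to the pencil $\frac12(z_1+z_2)I$ of a Lyapunov stable system. The upper right entry of $P^j$ is $j(z_1-z_2)\big(\frac{z_1+z_2}{2}\big)^{j-1}$, which has modulus of order $\sqrt j$ at $z=(e^{\ii/\sqrt j},1)$. Thus $P$ is not uniformly power bounded, and Proposition~\ref{transfer}(a) gives $\Gamma_P(N)\gtrsim\sqrt N$.
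\end{ex}

\section{Conclusion}

We have measured how far the pointwise approach to the critical spectral boundary can be taken. For a system with stable faces, uniform power boundedness together with the characteristic polynomial of a Lyapunov stable system limits the amplification to order $(\log N)^{\lfloor(m-1)/2\rfloor}$. Knowing also the unitary similarity class at every point of the torus, and the Jordan form at every complex point, does not lower this bound. For $m\geq3$, a stability criterion valid for all matrix sizes must therefore use more than these data, for instance the way the eigenspaces move with $z$.

Two questions remain. Our linearization produces large matrices, and we do not know the smallest $n$ for which the extremal rate occurs in a given number of directions. Also, our construction gives no control of the condition numbers of the similarities away from the torus. It would be interesting to know whether similarity with uniformly bounded condition numbers on the closed polydisk preserves Lyapunov stability for systems with stable faces.

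\end{document}
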